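# Estimation of high order derivatives of regression functions under irregularly placed outliers from finitely many sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the derivative of order $\nu\ge1$ of a regression function on a nearly equispaced design when a non-vanishing fraction of the responses is replaced by draws from $k$ unknown distributions. The positions of these outliers are arbitrary, provided that they do not depend on the errors and that each block of about $\sqrt n$ observations keeps a fixed fraction of genuine ones. The error distribution is arbitrary and unknown, and $k$ is finite and unknown. Our estimator is uniformly strongly consistent if the bandwidth $h$ tends to zero slowly. Under a non-degeneracy condition, which is void when there are no outliers, $h\to0$ and $nh^{2\nu+1}/\log n\to\infty$ suffice. Under that condition and the usual smoothness and bandwidth assumptions, the estimator is asymptotically normal at the uncontaminated rate. Without that condition, for normal errors and Hölder balls, the minimax exponent is of order $1/k$.

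*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62G20.

*Key words and phrases:* Derivative estimation, Gross errors, Uniform consistency, Asymptotic normality, Empirical characteristic function.

## 1 Introduction

Kernel estimators of the derivatives of a regression function $\varphi$ were studied for fixed designs by Gasser and Müller (1984), and robust versions by Härdle and Gasser (1985). Boente and Rodriguez (2006) removed a bias that the latter have for orders $\nu>2$. For independent, identically distributed and symmetric errors, they proved uniform strong consistency away from the boundary when $nh^{2\nu+1}/\log n\to\infty$. They also proved asymptotic normality with the efficiency of a location $M$-estimator. Local polynomial $M$-estimators of derivatives are treated by Welsh (1996), and smoothers that adapt to the error density by Linton and Xiao (2007) and Young, Shah and Samworth (2026).

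In those results an anomalous observation is a large error added to $\varphi$. A failing instrument may instead replace the response by a value unrelated to $\varphi$, and it may fail more often in some periods than in others. Local $M$-estimators are then inconsistent in general. If the law of the outliers may change freely along the design, no estimator is consistent for a fixed fraction of them. Du et al. (2018) give the minimax rates in that model, and Li and Neykov (2026) treat adversarial corruption. For linear regression with clean covariates, consistency can be recovered (Diakonikolas et al., 2026).

The closest earlier work concerns mixtures of regressions. Bordes, Kojadinovic and Vandekerkhove (2013) consider a linear model with one known component. Butucea, Ngueyep Tzoumpe and Vandekerkhove (2017) and Werner, Holzmann and Vandekerkhove (2020) allow nonparametric regression functions, but use symmetry and smooth mixing weights. Kitamura and Laage (2018) showed that the shift structure of the components identifies mixtures with unknown error laws, even with covariate-dependent weights. Their approach takes limits of Fourier or Laplace transforms, under conditions on those transforms, and it also gives an estimator with a polynomial rate.

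We rely on the same shift structure, but we allow the mixing weights to be irregular sequences, including zeros and ones. The outliers come from finitely many unknown sources and may form the majority of the sample. We only ask that each block of about $\sqrt n$ observations keep a fixed fraction of genuine ones.

For slowly decreasing bandwidths we prove uniform strong consistency with no condition on the error or outlier distributions. Under a non-degeneracy condition we recover the bandwidth range and the asymptotic normality of Boente and Rodriguez. To our knowledge, neither conclusion was available for such outliers. Their model is the case with no sources. In that case our results need no symmetry, the consistency extends to the boundary, and the asymptotic variance is never larger than theirs.

The main step is a stability estimate for decompositions into a shifted profile and a part of low rank. Its proof applies the displacement rank idea of Kailath, Kung and Morf (1979). We also use three familiar devices: binning before smoothing (Brown, Cai and Zhou, 2008), one-step adaptive estimation (Stone, 1975), and efficient estimation from the empirical characteristic function (Feuerverger and McDunnough, 1981).

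Section 2 describes the model and the estimator. Consistency is studied in Section 3 and the limit distribution in Section 4. Section 5 discusses the limitations, and the Appendix contains the proofs.

## 2 Robust estimation of the derivative of order $\nu$

Let $0\le t_1\le\dots\le t_n\le1$ be fixed, and let $y_1,\dots,y_n$ be independent with

$$
y_i\sim p_i\,F(\cdot-\varphi(t_i))+\sum_{\ell=1}^kq_{i\ell}\,G_\ell ,\qquad p_i,q_{i\ell}\ge0,\quad p_i+\sum_\ell q_{i\ell}=1 .\tag{1}
$$

The integer $k\ge0$, the distributions $F,G_1,\dots,G_k$ and the weights are unknown. The weights may depend on $n$ and may be chosen with knowledge of $\varphi$, $F$ and the $G_\ell$. Weights in $\{0,1\}$ describe outliers at prescribed positions. For $k=0$ we have $y_i=\varphi(t_i)+u_i$ with $u_i\sim F$.

Split the indices into $N=\lfloor\sqrt n\rfloor$ consecutive blocks whose sizes $n_j$ differ by at most one. Let $s_j$ be the last design point of block $j$, and put $T_j=(s_{j-1},s_j]$, with $s_0=0$ and $T_N$ extended up to $1$. Denote by $\bar p_j$ and $\bar q_j=(\bar q_{j\ell})_{\ell\le k}$ the block averages of the weights.

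Write $e(x)=\exp(\mathrm ix)$, and let $F^*,G_\ell^*$ be the characteristic functions. Let $J$ be the power of two with $J\le\log n<2J$. We regard $\mathbb C^{J^2}$ as a real Euclidean space with inner product $\langle\cdot,\cdot\rangle$. For $A\in\mathbb C^{J^2}$ put

$$
X(y)=\big(e(my/J)\big)_{1\le m\le J^2},\qquad f_A(\theta)=\big(A_m\,e(m\theta/J)\big)_{1\le m\le J^2}.
$$

Let $Z_j$ and $\widehat\Sigma_j$ be the empirical mean and covariance of the $X(y_i)$ in block $j$.

A *configuration* consists of a vector $A$, a real subspace $V\subset\mathbb C^{J^2}$, real numbers $\theta_j,r_j$ and vectors $b_j\in V$, $1\le j\le N$, such that

$$
A_1=1,\quad \max_m|A_m|\le2,\quad \min_{m\le\sqrt J}|A_m|\ge\tfrac12,\quad \tfrac1J\le r_j\le2,\quad|\theta_{j+1}-\theta_j|\le\tfrac{\sqrt J}N .\tag{2}
$$

Its fitted values are $z_j=r_jf_A(\theta_j)+b_j$. It is *admissible* if

$$
\max_{j,m}|Z_j(m)-z_j(m)|\le\eta_n:=n^{-1/4}\log n .
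$$

Let $\Pi$ be the orthogonal projection onto $V$. Let $Q_j$ be the projection onto the orthogonal complement of the real span of $f_A(\theta_j)$, $f_A'(\theta_j)$ and $V$. For $\gamma=(a,\Lambda)$, where $a\in\mathbb C^{J^2}$ has $a_1=0$ and $\Lambda$ is a real linear map of $\mathbb C^{J^2}$, put

$$
L_j\gamma=r_jf_a(\theta_j)+\Lambda b_j .
$$

This is the first order effect on $z_j$ of changing $A$ and tilting $V$. The estimator is built in three steps.

**Step 1.** Choose an admissible configuration for which $\dim V$ is smallest, and mark all its associated objects with a tilde. One exists, since $V$ may be the whole space. The choice can be made measurable because, after requiring $\theta_1\in[0,2\pi J]$, the constraints are closed and bounded.

**Step 2.** With $\|\cdot\|$ the Frobenius norm, let $\widehat\gamma$ be the minimizer of smallest norm of

$$
\frac1N\sum_j\big|\widetilde Q_j(Z_j-\widetilde z_j-\widetilde L_j\gamma)\big|^2+\big\|\Lambda-(I-\widetilde\Pi)\Lambda\widetilde\Pi\big\|^2 .\tag{3}
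$$

**Step 3.** Let $\widehat g_j$ minimize $\langle g,(\widehat\Sigma_j+I/J)g\rangle$ subject to

$$
\langle g,\widetilde r_jf'_{\widetilde A}(\widetilde\theta_j)\rangle=1,\qquad g\perp f_{\widetilde A}(\widetilde\theta_j),\qquad g\perp\widetilde V,\tag{4}
$$

with $\widehat g_j=0$ if (4) has no solution. Define the pseudo-observations

$$
Y_j=\widetilde\theta_j+\big[\langle\widehat g_j,\;Z_j-\widetilde z_j-\widetilde L_j\widehat\gamma\rangle\big]_n,
$$

where $[\cdot]_n$ is truncation to $[-n^{-1/8},n^{-1/8}]$.

Given a kernel $K$ and a bandwidth $h\le1/2$, put $K_{t,h}(s)=h^{-\nu-1}K((s-t)/h)$. The estimator is

$$
\widehat\varphi^{(\nu)}(t,h)=\sum_{j=1}^NW_j(t)\,Y_j,\qquad W_j(t)=\int_{T_j}K_{t,h}(s)\,ds .\tag{5}
$$

**Remark 2.1.** A bounded score function alone does not handle model (1). Take $k=1$, $q_{i1}=q\in(0,1)$ and a score with $\psi'>0$. The local $M$-functional $T(t)$ solves

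$$
(1-q)E\psi(u+\varphi(t)-T)+q\int\psi(y-T)\,dG_1(y)=0 .
$$

Differentiation shows that $T'(t)$ is $\varphi'(t)$ times a factor strictly smaller than one. In contrast, (4) aims at a score with mean zero under every source, so that the positions of the outliers do not affect its mean.

## 3 Consistency

We use the following assumptions.

**C.1.** With $t_0=0$ and $t_{n+1}=1$, $\ \max_{1\le i\le n+1}|n(t_i-t_{i-1})-1|\to0$.

**C.2.** Model (1) holds with $k$ and $F$ fixed, and $\min_j\bar p_j\ge p_*$ for a constant $p_*>0$.

**C.3.** The function $\varphi$ has $\nu\ge1$ continuous derivatives on $[0,1]$.

**C.4.** The kernel $K$ has bounded variation and support in $[-1,1]$. For some integer $\mu>\nu$, it satisfies $\int u^\nu K(u)du=\nu!$ and $\int u^aK(u)du=0$ for the other integers $0\le a<\mu$. For $t<h$ and $t>1-h$, it is replaced by fixed kernels with the same properties, supported in $[0,1]$ and $[-1,0]$ respectively.

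The next condition is needed only for the fast rates. It imposes nothing when $k=0$.

**C.5.** If $k\ge1$, the $G_\ell$ do not depend on $n$, and:

**a)** For every $\theta\in\varphi([0,1])$, the functions $G_1^*(\lambda),\dots,G_k^*(\lambda)$, $e(\lambda\theta)F^*(\lambda)$ and $\mathrm i\lambda e(\lambda\theta)F^*(\lambda)$ of $\lambda>0$ are linearly independent over $\mathbb R$.

**b)** Every level set of $\varphi$ has Lebesgue measure zero.

**c)** The smallest eigenvalue of $N^{-1}\sum_j\bar q_j\bar q_j^{\,\mathrm T}$ is bounded away from zero.

**d)** There are a fixed interval $S\subset[0,1]$ of positive length and an index $\ell_0$ such that $q_{i\ell}=0$ whenever $t_i\in S$ and $\ell\ne\ell_0$.

Put

$$
\mathcal E_n=\sup_{t\in[0,1]}|\widehat\varphi^{(\nu)}(t,h)-\varphi^{(\nu)}(t)|,\qquad \mathcal B(h)=\sup_{t\in[0,1]}\Big|\int K_{t,h}\,\varphi-\varphi^{(\nu)}(t)\Big| .
$$

By Taylor's formula, **C.3** and **C.4** give $\mathcal B(h)\to0$ as $h\to0$.

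**Theorem 3.1.** *Assume **C.1** to **C.4** and $h\to0$.*

*(a) Let $k\ge1$, and let the $G_\ell$ be arbitrary, possibly depending on $n$. For $n\ge n_0$, with probability at least $1-n^{-2}$,*

$$
\mathcal E_n\le\mathcal B(h)+(\log n)^C\,n^{-1/(48k+4)}\,h^{-\nu}.\tag{6}
$$

*Here $C$ and $n_0$ depend only on $k$, $F$, $p_*$, a bound for $\|\varphi'\|_\infty$, the design and the kernels. In particular, $\mathcal E_n\to0$ almost surely if $n^ah^\nu\to\infty$ for some $a<1/(48k+4)$. The choice $h=1/\log n$ works for every $k$.*

*(b) Let $k\ge0$. If **C.5** holds and $nh^{2\nu+1}/\log n\to\infty$, then almost surely*

$$
\mathcal E_n\le\mathcal B(h)+O\left(\sqrt{\frac{\log n}{nh^{2\nu+1}}}+\frac{(\log n)^C}{\sqrt n\,h^\nu}\right)\longrightarrow0 .\tag{7}
$$

The exceptional probabilities are summable, so the joint law of the samples for different $n$ is irrelevant.

**Remark 3.1.** For $k=0$, part (b) gives the conclusion of Theorem 3.1 of Boente and Rodriguez (2006), for the estimator (5), on all of $[0,1]$ and for every $F$. For $k=1$, condition **C.5** d) is automatic, and c) says that the expected fraction of outliers stays away from zero. If in addition $F$ is normal, a) only excludes $G_1=F(\cdot-\theta)$ with $\theta$ in the range of $\varphi$.

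For $\beta>\nu$, let $\mathcal H(\beta,L)$ consist of the functions whose derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last one being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. On this class $\mathcal B(h)=O(h^{\beta-\nu})$ if $\mu\ge\beta$. Thus, for each model satisfying **C.5**, (7) yields the rate $(\log n/n)^{(\beta-\nu)/(2\beta+1)}$, which is the optimal rate for uncontaminated normal data (Stone, 1982). That rate cannot hold uniformly over model (1).

**Theorem 3.2.** *Assume **C.1**, and let $k\ge1$, $\beta>\nu$ and $L>0$. Let $\mathcal P$ be the set of models (1) with $F=N(0,1)$, $\varphi\in\mathcal H(\beta,L)$, arbitrary $G_\ell$ and all $p_i\ge1/5$. There is $c>0$ such that, for large $n$, every estimator $T$ satisfies*

$$
\sup_{\mathcal P}P\Big(\sup_t|T(t)-\varphi^{(\nu)}(t)|\ge c\,n^{-\frac{\beta-\nu}{(2k+2)\beta+1}}\Big)\ge\frac14 .
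$$

With $\mu\ge\beta$ and $h=n^{-1/((48k+4)\beta)}$, the bound (6) has exponent $(\beta-\nu)/((48k+4)\beta)$, uniformly over $\mathcal P$. The two exponents differ by a factor smaller than $24$, for all $k$, $\beta$ and $\nu$.

## 4 Asymptotic Normality

Fix $t\in(0,1)$ and consider two further assumptions.

**N.1.** The function $\varphi$ is $\mu$ times differentiable at $t$.

**N.2.** $nh^{2\nu+1}\to\infty$ and $nh^{2\mu+1}\to\tau^2$, where $0\le\tau<\infty$.

Following Huber (1964), define the Fisher information $\mathcal I(F)\in(0,\infty]$ variationally. With $u\sim F$,

$$
\frac1{\mathcal I(F)}=\inf\big\{\operatorname{Var}\chi(u):\ \chi\in C^1,\ \chi\text{ and }\chi'\text{ bounded},\ E\chi'(u)=1\big\}.\tag{8}
$$

Put

$$
U_n=\sqrt{nh^{2\nu+1}}\big(\widehat\varphi^{(\nu)}(t,h)-\varphi^{(\nu)}(t)\big),\qquad\widehat\sigma_n^2=nh^{2\nu+1}\sum_j\frac{W_j(t)^2}{n_j}\langle\widehat g_j,\widehat\Sigma_j\widehat g_j\rangle .
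$$

The fraction of outliers near $t$ need not converge, so the variance need not converge either.

**Theorem 4.1.** *Under **C.1** to **C.5**, **N.1** and **N.2**, there is a bounded deterministic sequence $\sigma_n^2$ such that $\widehat\sigma_n^2-\sigma_n^2\to0$ almost surely and the Lévy distance between the law of $U_n$ and*

$$
N\left(\frac{\tau\,\varphi^{(\mu)}(t)}{\mu!}\int u^\mu K(u)\,du,\ \ \sigma_n^2\right)
$$

*tends to zero. Moreover:*

*(a) If $\mathcal I(F)<\infty$ and $\tau=0$, then $U_n/\widehat\sigma_n\xrightarrow{\mathcal D}N(0,1)$.*

*(b) If $k=0$, then $\sigma_n^2\to\int K^2/\mathcal I(F)$, where $1/\infty=0$.*

**Remark 4.1.** In (8), take $\chi(u)$ proportional to $\psi(u/\sigma_u)$. This gives

$$
\frac1{\mathcal I(F)}\le\sigma_u^2\,\frac{E\psi^2(u/\sigma_u)}{[E\psi'(u/\sigma_u)]^2}.
$$

Hence, for the same kernel, the variance in (b) is at most that in Theorem 4.1 of Boente and Rodriguez (2006), for every score that they allow. Adaptation of this kind is known for uncontaminated smoothing. The new part of the theorem is the case $k\ge1$.

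## 5 Concluding Remarks

Under **C.1** to **C.4**, a fixed fraction of outliers from finitely many sources does not prevent consistent estimation of derivatives. Under **C.5** it does not change the rate or the leading bias, and Theorem 4.1(a) gives pointwise confidence intervals that require no knowledge of the sources or of their positions.

The results are asymptotic. Step 1 is a non-convex feasibility problem, for which we do not provide an efficient algorithm. Theorems 3.1(a) and 3.2 determine the minimax exponent only up to a constant factor. Finally, **C.2** excludes uninterrupted runs of outliers much longer than $\sqrt n$, and we do not claim that **C.5** is necessary.

## P Appendix: Proofs

Throughout, $n$ is large. We write $x\lesssim y$, or $x=\widetilde O(y)$, if $|x|\le J^Cy$, where $C$ does not depend on $n$, on the indices, or on the quantities $\eta,\delta$ below. For random $x$, the bound is to hold for all indices outside an event whose probability is $O(n^{-a})$ for every $a$. The space $\mathbb C^{J^2}$ has real dimension $2J^2$, so the usual norms of its vectors and linear maps are interchangeable in such bounds. By Hoeffding's inequality, an average of $s$ independent centred terms bounded by a power of $J$ is $\widetilde O(s^{-1/2})$.

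Write $F^*(1/J)=\varrho_ne(\alpha_n/J)$, where $\varrho_n=|F^*(1/J)|\to1$, and put $B_\ell=(G^*_\ell(m/J))_m$. The *true configuration* is

$$
A_m=\frac{F^*(m/J)\,e(-m\alpha_n/J)}{\varrho_n},\quad\theta_j=\varphi(s_j)+\alpha_n,\quad r_j=\varrho_n\bar p_j,\quad b_j=\sum_\ell\bar q_{j\ell}B_\ell,
$$

with $V$ the real span of the $B_\ell$. It satisfies the inequalities in (2) strictly. With $\zeta_j=Z_j-EZ_j$, the Lipschitz continuity of $\varphi$ gives

$$
Z_j=z_j+\zeta_j+\widetilde O(n^{-1/2}).\tag{P.1}
$$

By Hoeffding's inequality, the true configuration is admissible outside an event of probability at most $4NJ^2\exp(-c\log^2n)$. When it is admissible,

$$
\dim\widetilde V\le k,\qquad\max_{j,m}|z_j(m)-\widetilde z_j(m)|\le2\eta_n .\tag{P.2}
$$

A set is called *$\iota$-dense* in an interval if every point of the interval is within $\iota$ of the set. Put $C_0=16k+4$.

**Lemma P.1.** *Let $f(x)=\sum_{a=0}^sc_ae(m_ax/J)$, with distinct integers $|m_a|\le J^2$. There is a constant $C_s$ with the following property. If $\mathcal S$ is $\iota$-dense in an interval of length $\delta\le1$ and $\iota\le\delta^s/(C_sJ^{2s+1})$, then*

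$$
\max_a|c_a|\le C_s(J^2/\delta)^s\sup_{\mathcal S}|f| .
$$

**Proof.** Take the points $x_u=x_0+ud$, $0\le u\le s$, in the interval, where $d=\delta/((s+1)J)$. The values $f(x_u)$ form a Vandermonde system in the unknowns $c_ae(m_ax_0/J)$. Its nodes $e(m_ad/J)$ lie on the unit circle and are at least $2d/(\pi J)$ apart. Lagrange interpolation gives

$$
\max_a|c_a|\le C(J^2/\delta)^s\max_u|f(x_u)| .
$$

Also, $|f(x_u)|\le\sup_{\mathcal S}|f|+\iota(s+1)J\max_a|c_a|$. The last term is absorbed if $C_s$ is large. □

Say that an array has *rank $s$ up to $\eta$* if it differs entrywise by $\widetilde O(\eta)$ from an array of complex rank at most $s$. For any $s+1$ of its columns, some linear combination with a unit coefficient vector is then $\widetilde O(\eta)$ in every row.

In the next two lemmas both configurations are arbitrary, and the constants depend only on $k$. We write $w_j=e(\theta_j/J)$ and $\widetilde w_j=e(\widetilde\theta_j/J)$, and $R_m=\widetilde A_m/A_m$ for $m\le\sqrt J$.

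**Lemma P.2.** *Suppose that two configurations have $\dim V,\dim\widetilde V\le k$ and $|z_j(m)-\widetilde z_j(m)|\le\eta$ for all $m$ and all $j$ in a set $\mathcal J$. Suppose that $\{\theta_j:j\in\mathcal J\}$ is $\delta^{8k}J^{-C_0}$-dense in an interval of length $\delta\le1$. Then there are $\rho\in\mathbb C$, an integer $m_0\le\sqrt J-4k-1$, and a polynomial $P$ of degree at most $4k$ with unit coefficient vector, such that*

$$
R_{m+1}/R_m-\rho\lesssim\eta\,\delta^{-8k}\qquad(m_0\le m\le m_0+4k),
$$

$$
(w_j/\widetilde w_j-\rho)\,P(w_j)\lesssim\eta\,\delta^{-8k}\qquad(j\in\mathcal J).
$$

**Proof.** For $j\in\mathcal J$ and $m\le\sqrt J$,

$$
D_j(m):=w_j^m-\frac{\widetilde r_j}{r_j}R_m\widetilde w_j^m=\frac{\widetilde b_j(m)-b_j(m)}{r_jA_m}+\widetilde O(\eta).\tag{P.3}
$$

Scaling rows and columns does not increase the rank, so $D$ has rank $2k$ up to $\eta$. Put $\rho_m=R_{m+1}/R_m$, which is bounded by (2). Then

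$$
E_j(m):=\widetilde w_j^{-1}D_j(m+1)-\rho_mD_j(m)=w_j^m\,(w_j/\widetilde w_j-\rho_m)
$$

has rank $4k$ up to $\eta$, and

$$
w_j^{-1}E_j(m+1)-E_j(m)=w_j^m\,(\rho_m-\rho_{m+1})
$$

has rank $8k$ up to $\eta$.

Take the $8k+1$ columns of the last array for which $|\rho_m-\rho_{m+1}|$ is largest. For some unit vector $(c_m)$ supported on them,

$$
\sum_mc_m(\rho_m-\rho_{m+1})w_j^m\lesssim\eta\qquad(j\in\mathcal J).
$$

By Lemma P.1, one of these increments is $\widetilde O(\eta\delta^{-8k})$. Hence all but at most $8k$ increments obey this bound.

Since $J\to\infty$, there is an $m_0$ such that the $4k$ increments starting at $m_0$ obey it. Taking $\rho=\rho_{m_0}$ gives the first assertion. A linear relation among the columns $m_0,\dots,m_0+4k$ of $E$ gives the second. □

**Lemma P.3.** *If two configurations have $\dim V,\dim\widetilde V\le k$ and their fitted values differ entrywise by at most $2\eta_n$, then $\Delta_j=\theta_j-\widetilde\theta_j$ satisfies*

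$$
\max_j\Delta_j-\min_j\Delta_j\lesssim\eta_n^{1/(12k+1)} .
$$

**Proof.** Let $x=\min\Delta_j$ and $\delta=\min\{1,(\max\Delta_j-x)/20\}$. We may assume that $\delta^{12k+1}\ge\eta_n$. The bound $\sqrt J/N$ on the increments of $\theta_j$ and $\widetilde\theta_j$ is then $o(\delta)$ and smaller than $\delta^{8k}J^{-C_0}$.

Between its minimum and its maximum, $\Delta_j-x$ crosses each of the intervals $[\delta,5\delta]$, $[7\delta,11\delta]$ and $[13\delta,17\delta]$. Each crossing contains a run of consecutive indices on which $\Delta_j-x$ stays in the interval and varies by at least $2\delta$. On each run, $\theta_j$ or $\widetilde\theta_j$ varies by at least $\delta$. Exchanging the configurations if necessary, we may assume that $\theta_j$ does so on two runs. On each of these two, its values are $\sqrt J/N$-dense in an interval of length $\delta$.

Apply Lemma P.2 with all indices. The sets of values of $w_j/\widetilde w_j=e(\Delta_j/J)$ on the two runs are at least $\delta/J$ apart. Thus $|w_j/\widetilde w_j-\rho|\ge\delta/(2J)$ throughout one of them, and there $P(w_j)\lesssim\eta_n\delta^{-8k-1}$.

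Lemma P.1 with $s=4k$ now gives $1\lesssim\eta_n\delta^{-12k-1}$. In particular $\delta<1$, and the assertion follows. □

From now on, objects without a tilde belong to the true configuration. Under **C.5**, there are $T,c>0$ such that, for all $j$ and all $x\in\mathbb R^{k+2}$,

$$
\sum_{m\le TJ}\Big|\Big(x_1f_A'(\theta_j)+x_2f_A(\theta_j)+\sum_\ell x_{\ell+2}B_\ell\Big)(m)\Big|^2\ge cJ|x|^2 ,\tag{P.4}
$$

even if any $2k$ terms of the sum are deleted.

To see this, consider the combinations of the functions in **C.5** a) with unit coefficient vectors. By compactness of the unit sphere and of $\varphi([0,1])$, their $L^2[0,T]$ norms have a positive lower bound for some $T$. They are bounded and equicontinuous on $[0,T]$, so the Riemann sums converge uniformly, also after deleting $2k$ terms. For $k=0$ the required independence holds because $F^*\ne0$ near zero.

**Lemma P.4.** *Assume **C.1** to **C.3** and **C.5**. Let a configuration have $\dim\widetilde V\le k$ and $|z_j(m)-\widetilde z_j(m)|\le\eta\le2\eta_n$ for all $m$ and all $j\in\mathcal J$, where $\mathcal J$ omits at most $NJ^{-C_0-1}$ indices. Then $\dim\widetilde V=k$,*

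$$
|\widetilde A-A|+\|\widetilde\Pi-\Pi\|\lesssim\eta,
$$

*and $\widetilde w_j-w_j\lesssim\eta$ for at least one $j$.*

**Proof.** If $k=0$, the coordinate $m=1$ gives $|\widetilde r_j\widetilde w_j-r_jw_j|\le\eta$ for $j\in\mathcal J$. Hence $\widetilde r_j-r_j$ and $\widetilde w_j-w_j$ are $\widetilde O(\eta)$, and the other coordinates give $\widetilde A-A\lesssim\eta$. Now let $k\ge1$.

*i) Good indices.* Let $P$ be a polynomial of degree at most $4k$ with unit coefficient vector. Factor it according to its roots $\xi$ as

$$
P(w)=c\prod_{|\xi|\le2}(w-\xi)\prod_{|\xi|>2}(1-w/\xi).
$$

Since $\max_{|w|=1}|P(w)|\ge1$, we have $|c|\ge3^{-4k}$. Therefore $1/P(w_j)\lesssim1$ unless $w_j$ is within $J^{-2}$ of a root. The exceptional $\theta_j$ lie in at most $4k$ intervals of length $\pi/J$.

We shall delete from $\mathcal J$ the exceptional indices of two such polynomials, and call the remaining indices *good*. By **C.5** b), the image of Lebesgue measure under $\varphi$ has no atoms. So the good indices form a fraction $1-o(1)$ of all indices, uniformly in the polynomials.

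Moreover, $\varphi$ is Lipschitz and is not constant on $S$. Hence the $\theta_j$ with $j$ good and $T_j\subset S$ are $o(J^{-C_0})$-dense in an interval of length bounded away from zero. Lemmas P.1 and P.2 thus apply with a fixed $\delta$.

*ii) Phases and amplitudes.* Take $\rho$, $m_0$ and $P$ from Lemma P.2. Off the exceptional indices of $P$ we have $w_j/\widetilde w_j=\rho+\widetilde O(\eta)$, so we may take $|\rho|=1$. Put $\kappa=R_{m_0}\rho^{-m_0}$, so that $1/4\le|\kappa|\le4$. For these indices,

$$
D_j(m)=w_j^m\,(1-\kappa\widetilde r_j/r_j)+\widetilde O(\eta),\qquad m_0\le m\le m_0+2k .
$$

By (P.3), there is a second polynomial $P_2$, of degree at most $2k$ and with unit coefficient vector, such that $(1-\kappa\widetilde r_j/r_j)P_2(w_j)\lesssim\eta$. Thus $r_j/\widetilde r_j=\kappa+\widetilde O(\eta)$ for good $j$, and we may take $\kappa>0$. With $d_m=A_m-\kappa^{-1}\rho^{-m}\widetilde A_m$, we obtain

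$$
r_jd_mw_j^m+b_j(m)-\widetilde b_j(m)\lesssim\eta\qquad(j\text{ good},\ m\le J^2).\tag{P.5}
$$

*iii) The weights of the sources.* By (P.5), the array $(d_mw_j^m)$ has rank $2k$ up to $\eta$. Apply Lemma P.1 to a relation among the $2k+1$ columns with largest $|d_m|$. It shows that $d_m\lesssim\eta$ on a set $\mathcal M$ that omits at most $2k$ values of $m$. On $\mathcal M$, therefore, $\widetilde b_j=b_j+\widetilde O(\eta)$ for good $j$.

Condition **C.5** c) remains valid when the sum is restricted to good indices. By the Cauchy–Binet formula, there are good $j_1,\dots,j_k$ for which the matrix $(\bar q_{j_a\ell})$ has a bounded inverse. Define $\widetilde B_\ell\in\widetilde V$ by

$$
\widetilde b_{j_a}=\sum_\ell\bar q_{j_a\ell}\widetilde B_\ell,\qquad1\le a\le k .
$$

The entries of $\widetilde B_\ell$ are bounded, because $|\widetilde b_j(m)|\le6$ on $\mathcal J$. Also $\widetilde B_\ell=B_\ell+\widetilde O(\eta)$ on $\mathcal M$.

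By (P.4), the matrix whose columns are the $\widetilde B_\ell$ restricted to $\mathcal M$ has its smallest singular value bounded away from zero. So the $\widetilde B_\ell$ form a basis of $\widetilde V$, and for good $j$ the coordinates of $\widetilde b_j$ in this basis are $\bar q_j+\widetilde O(\eta)$. Now (P.5) becomes

$$
r_jd_mw_j^m+\sum_\ell\bar q_{j\ell}\,(B_\ell-\widetilde B_\ell)(m)\lesssim\eta\qquad(j\text{ good},\ m\le J^2).
$$

*iv) The remaining frequencies.* When $T_j\subset S$, only the term $\ell=\ell_0$ occurs in the last sum. Fix $m$, and choose $\xi$ of modulus one such that $\xi\,(B_{\ell_0}-\widetilde B_{\ell_0})(m)$ is real. Then $\operatorname{Im}(\xi d_mw_j^m)\lesssim\eta$ for good $j$ with $T_j\subset S$. Lemma P.1, with the two frequencies $\pm m$, gives $d_m\lesssim\eta$.

For $m=1$ this says that $\kappa\rho=1+\widetilde O(\eta)$. As $\kappa>0$ and $|\rho|=1$, both are $1+\widetilde O(\eta)$. Hence $\widetilde A-A\lesssim\eta$, and $\widetilde w_j-w_j\lesssim\eta$ for good $j$. Finally, (P.5) at $j_1,\dots,j_k$ gives $\widetilde B_\ell-B_\ell\lesssim\eta$ in all coordinates. With (P.4), this yields $\|\widetilde\Pi-\Pi\|\lesssim\eta$. □

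Let $\Sigma_j$ be the covariance of $X(y)$ when the law of $y$ is the average of the laws in block $j$. Let $g_j$ be the deterministic vector obtained in Step 3 from $\Sigma_j$ and the true configuration.

**Lemma P.5.** *Under **C.1** to **C.3** and **C.5**, we have $g_j\lesssim1$ and $\widehat g_j-g_j\lesssim n^{-1/4}$. Moreover, up to an additive constant common to all $j$,*

$$
Y_j=\varphi(s_j)+\langle g_j,\zeta_j\rangle+\widetilde O(n^{-1/2}).
$$

**Proof.** *i) Step 1.* By (P.2), Lemmas P.3 and P.4 apply. After adding a common multiple of $2\pi J$ to the $\widetilde\theta_j$, they give $\widetilde\theta_j-\theta_j\lesssim\eta_n^{1/(12k+1)}$ for all $j$.

Apply $I-\Pi$ to $\widetilde z_j-z_j$. Lemma P.4 and Taylor's formula show that

$$
(I-\Pi)\big[(\widetilde r_j-r_j)f_A(\theta_j)+\widetilde r_j(\widetilde\theta_j-\theta_j)f_A'(\theta_j)\big]\lesssim\eta_n+(\widetilde\theta_j-\theta_j)^2 .
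$$

By (P.4) and $\widetilde r_j\ge1/J$, the same bound holds for $|\widetilde r_j-r_j|+|\widetilde\theta_j-\theta_j|$. The quadratic term can be absorbed, since $\widetilde\theta_j-\theta_j$ is polynomially small. Using (P.2) once more for $\widetilde b_j$, we get

$$
|\widetilde A-A|+\|\widetilde\Pi-\Pi\|+|\widetilde\theta_j-\theta_j|+|\widetilde r_j-r_j|+|\widetilde b_j-b_j|\lesssim n^{-1/4}.\tag{P.6}
$$

Together with (P.4), this shows that $\widetilde L_j-L_j$ and $\widetilde Q_j-Q_j$ are $\widetilde O(n^{-1/4})$.

*ii) Conditioning of (3).* For $\gamma=(a,\Lambda)$, put $\Lambda_\perp=(I-\Pi)\Lambda\Pi$ and $\omega^2=N^{-1}\sum_j|Q_jL_j\gamma|^2$. We claim that

$$
|\gamma|^2\lesssim\omega^2+\|\Lambda-\Lambda_\perp\|^2 .\tag{P.7}
$$

Replacing $\Lambda$ by $\Lambda_\perp$ does not change $Q_jL_j\gamma$, so it suffices to treat $\Lambda=\Lambda_\perp$. Choose $\dot\theta_j,\dot r_j\in\mathbb R$ and $\dot b_j\in V$ with

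$$
\dot\theta_jr_jf_A'(\theta_j)+\dot r_jf_A(\theta_j)+\dot b_j=-(I-Q_j)L_j\gamma .
$$

Keep $n$ fixed. For small $\epsilon>0$,

$$
A+\epsilon a,\quad(I+\epsilon\Lambda)V,\quad\theta_j+\epsilon\dot\theta_j,\quad r_j+\epsilon\dot r_j,\quad(I+\epsilon\Lambda)(b_j+\epsilon\dot b_j)
$$

is a configuration. Its fitted values are $z_j+\epsilon Q_jL_j\gamma+O(\epsilon^2)$, and its projection is $\Pi+\epsilon(\Lambda+\Lambda^{\mathrm T})+O(\epsilon^2)$.

By Markov's inequality, $|Q_jL_j\gamma|\le J^{C_0}\omega$ except for at most $NJ^{-2C_0}$ indices. Apply Lemma P.4 with $\eta=\epsilon J^{C_0}\omega+O(\epsilon^2)$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $|a|+\|\Lambda\|\lesssim\omega$, which proves (P.7).

*iii) Step 2.* Put $\Lambda_0=(I-\widetilde\Pi)\Pi\widetilde\Pi$ and $\gamma_0=(A-\widetilde A,\Lambda_0)$. The penalty in (3) vanishes at $\gamma_0$. By (P.6),

$$
(I-\widetilde\Pi)b_j=\Lambda_0\widetilde b_j+(I-\widetilde\Pi)\Pi(b_j-\widetilde b_j)=\Lambda_0\widetilde b_j+\widetilde O(n^{-1/2}).
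$$

Expanding $r_jf_A(\theta_j)$ at the fitted configuration and using (P.1), we obtain

$$
\begin{aligned}
Z_j-\widetilde z_j-\widetilde L_j\gamma_0={}&(\theta_j-\widetilde\theta_j)\,\widetilde r_jf'_{\widetilde A}(\widetilde\theta_j)+(r_j-\widetilde r_j)f_{\widetilde A}(\widetilde\theta_j)\\
&+(\widetilde\Pi b_j-\widetilde b_j)+\zeta_j+\widetilde O(n^{-1/2}).
\end{aligned}\tag{P.8}
$$

The projection $\widetilde Q_j$ annihilates the first three terms on the right.

Let $\widetilde H$ be the matrix of the quadratic part of (3). By (P.6) and (P.7), it is invertible and $\widetilde H^{-1}\lesssim1$. Since $\zeta_j\lesssim n^{-1/4}$, the normal equations give

$$
\widetilde H(\widehat\gamma-\gamma_0)=\frac1N\sum_j\widetilde L_j^{\mathrm T}\widetilde Q_j\zeta_j+\widetilde O(n^{-1/2})=\frac1N\sum_jL_j^{\mathrm T}Q_j\zeta_j+\widetilde O(n^{-1/2}).
$$

The coefficients of the last sum are deterministic, so it is an average of $n$ independent centred terms bounded by a power of $J$. Hence $\widehat\gamma-\gamma_0\lesssim n^{-1/2}$.

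*iv) Step 3.* Let $M_j$ have the columns $r_jf_A'(\theta_j)$, $f_A(\theta_j)$, $B_1,\dots,B_k$, and put $S_j=\Sigma_j+I/J$. Then

$$
g_j=S_j^{-1}M_j\,(M_j^{\mathrm T}S_j^{-1}M_j)^{-1}(1,0,\dots,0)^{\mathrm T},
$$

and every factor is $\widetilde O(1)$ by (P.4). The same formula gives $\widehat g_j$ from $\widehat\Sigma_j$ and the fitted configuration, with the $\widetilde\Pi B_\ell$ as a basis of $\widetilde V$. Hoeffding's inequality gives $\widehat\Sigma_j-\Sigma_j\lesssim n^{-1/4}$, so (P.6) implies $\widehat g_j-g_j\lesssim n^{-1/4}$.

By (4), (P.8) and part iii),

$$
\langle\widehat g_j,Z_j-\widetilde z_j-\widetilde L_j\widehat\gamma\rangle=\theta_j-\widetilde\theta_j+\langle g_j,\zeta_j\rangle+\widetilde O(n^{-1/2}).
$$

This is $\widetilde O(n^{-1/4})$, so the truncation has no effect and the lemma follows. □

**Lemma P.6.** *Under the assumptions of Lemma P.5, let $v_j=n_j\operatorname{Var}\langle g_j,\zeta_j\rangle$. Uniformly in $j$,*

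$$
v_j=\langle g_j,\Sigma_jg_j\rangle+o(1),\qquad 1/\mathcal I(F)-o(1)\le v_j\le C .
$$

*If $k=0$, then $v_j\to1/\mathcal I(F)$ uniformly in $j$.*

**Proof.** The vector $g_j$ is orthogonal to $f_A(\theta_j)$ and to every $B_\ell$. Thus $E\langle g_j,X(y_i)\rangle\lesssim n^{-1/2}$ for each $i$ in block $j$. It follows that $v_j$ and $\langle g_j,\Sigma_jg_j\rangle$ both equal the block average of $E\langle g_j,X(y_i)\rangle^2$, up to $o(1)$.

By (P.4), the constraints defining $g_j$ have a solution $g$ supported on $m\le TJ$ with $|g|^2\le C/J$. For this solution $\langle g,X(y)\rangle$ is bounded by a constant. The minimality of $g_j$ gives the upper bound.

For the lower bound, let $\chi(u)=\langle g_j,X(u+\varphi(s_j))\rangle$. The first constraint says that $\bar p_jE\chi'(u)=1$. By (8),

$$
v_j\ge\bar p_jE\chi^2(u)-o(1)\ge\frac1{\bar p_j\,\mathcal I(F)}-o(1).
$$

Finally, let $k=0$ and take any $\chi$ as in (8). Cut it off smoothly outside a long interval, extend it with a period $2\pi2^a$, and take a Fejér mean. This yields a trigonometric polynomial $\chi_0$ with dyadic frequencies for which $E\chi_0'$ and $\operatorname{Var}\chi_0$ are arbitrarily close to $1$ and $\operatorname{Var}\chi$. We may drop its constant term.

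Put $\chi_n(u)=\chi_0(u)-c_n\cos(u/J)$, with $c_n$ chosen so that $E\chi_n(u)=0$. Then $c_n$ is bounded, $E\chi_n'\to E\chi_0'$ and $\operatorname{Var}\chi_n\to\operatorname{Var}\chi_0$. For large $n$,

$$
\chi_n(y-\varphi(s_j))/E\chi_n'=\langle g,X(y)\rangle
$$

for a vector $g$ of bounded norm that satisfies the constraints. The minimality of $g_j$ gives $\limsup_n\max_jv_j\le\operatorname{Var}\chi_0/(E\chi_0')^2$. Taking the infimum completes the proof. □

**Proof of Theorem 3.1.** By **C.4**, $\sum_jW_j(t)=0$ and $\sum_j|W_j(t)|\le Ch^{-\nu}$. Also, uniformly in $t$,

$$
\sum_jW_j(t)\varphi(s_j)=\int K_{t,h}\,\varphi+O(n^{-1/2}h^{-\nu}).
$$

(a) By (P.2), Lemma P.3 and $|Y_j-\widetilde\theta_j|\le n^{-1/8}$, the differences $Y_j-\varphi(s_j)$ equal a common constant up to $\widetilde O(n^{-1/(48k+4)})$. This proves (6). The model enters only through the admissibility of the true configuration, which gives the stated uniformity. The Borel–Cantelli lemma gives the almost sure convergence.

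(b) By Lemma P.5, uniformly in $t$,

$$
\widehat\varphi^{(\nu)}(t,h)=\int K_{t,h}\,\varphi+\sum_jW_j(t)\langle g_j,\zeta_j\rangle+\widetilde O(n^{-1/2}h^{-\nu}).\tag{P.9}
$$

By **C.1**, $|T_j|=(1+o(1))n_j/n$ uniformly in $j$. The random sum in (P.9) therefore consists of $n$ independent centred terms bounded by $J^C/(nh^{\nu+1})$. By Lemma P.6 and the Cauchy–Schwarz inequality, its variance is

$$
\sum_j\frac{W_j(t)^2v_j}{n_j}\le\frac Cn\int K_{t,h}^2\le\frac{C'}{nh^{2\nu+1}} .
$$

Since $h\ge n^{-1/3}$ eventually, Bernstein's inequality bounds the sum by $C\sqrt{\log n/(nh^{2\nu+1})}$, for each $t$, with probability at least $1-n^{-5}$.

The kernels have bounded variation. Hence, within each of the three regions in **C.4**,

$$
\sum_j|W_j(t)-W_j(t')|\le Ch^{-\nu-1}|t-t'| .
$$

A union bound over grids of mesh $n^{-2}$ and the Borel–Cantelli lemma give the bound in (7). It tends to zero, because $h^{-\nu}\le n^{\nu/(2\nu+1)}$ eventually. □

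**Proof of Theorem 3.2.** We use Le Cam's two-point method. Let $\xi\ge0$ be a nonzero smooth function supported in $[-1/2,1/2]$. Put

$$
h_0=c_1n^{-1/((2k+2)\beta+1)},\qquad\delta=h_0^\beta,\qquad\varphi_0(t)=\delta\,\xi\big((t-1/2)/h_0\big).
$$

Multiplying $\xi$ by a small constant ensures that $2\varphi_0\in\mathcal H(\beta,L)$.

Let $x_\ell=(\ell-1)\delta$ and $G_\ell=N(x_\ell,1)$. Denote by $\phi_x$ the $N(x,1)$ density and by $l_\ell$ the Lagrange polynomials for these nodes, and put $\Omega(x)=\prod_\ell(x-x_\ell)$. With divided differences taken in the mean parameter,

$$
\phi_x=\sum_\ell l_\ell(x)\phi_{x_\ell}+\Omega(x)\,\phi[x_1,\dots,x_k,x].
$$

We define two models, $a=1,2$, with regression functions $a\varphi_0$. At a design point where $\varphi_0(t_i)=x$, their weights are

$$
p^{(1)}=\frac12,\qquad p^{(2)}=\frac{\Omega(x)}{2\Omega(2x)},\qquad q^{(a)}_\ell=\pi_\ell-p^{(a)}l_\ell(ax).
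$$

Here $\pi_1=3/4+1/(4k)$, $\pi_\ell=1/(4k)$ for $\ell\ge2$, and $p^{(2)}=1/4$ at $x=0$. The weights sum to one. As $x/\delta\to0$, we have $p^{(2)}\to1/4$, $l_1(ax)\to1$ and $l_\ell(ax)\to0$ for $\ell\ge2$. So both models belong to $\mathcal P$ if $\xi$ is small enough.

The density of $y_i$ in model $a$ is

$$
\sum_\ell\pi_\ell\phi_{x_\ell}+\tfrac12\Omega(x)\,\phi[x_1,\dots,x_k,ax].
$$

The two densities differ by $\frac12x\,\Omega(x)\,\phi[x_1,\dots,x_k,x,2x]$, whose modulus is at most $C\delta^{k+1}\sup_{0\le v\le1}|\partial_v^{k+1}\phi_v|$. The first density is at least $\phi_x/2$. Their $\chi^2$ divergence is therefore at most $C\delta^{2k+2}$, and it vanishes except at $O(nh_0)$ design points.

The divergence of the joint laws is thus at most $\exp(Cnh_0\delta^{2k+2})-1$. For small $c_1$, their total variation distance is at most $1/2$. The two derivatives are $h_0^{\beta-\nu}\|\xi^{(\nu)}\|_\infty$ apart in the supremum norm. Hence, under one of the two models, any estimator errs by at least half this distance with probability at least $1/4$. □

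**Proof of Theorem 4.1.** Put

$$
\sigma_n^2=nh^{2\nu+1}\sum_jW_j(t)^2v_j/n_j .
$$

By **N.2**, $\max_j|T_j|/h\to0$. The averages of $K$ over the rescaled cells therefore converge to $K$ in $L^2$, and

$$
nh^{2\nu+1}\sum_jW_j(t)^2/n_j\longrightarrow\int K^2 .
$$

By Lemma P.6, $\sigma_n^2$ is bounded and $\liminf\sigma_n^2\ge\int K^2/\mathcal I(F)$, and (b) holds. By Lemmas P.5 and P.6 and the bound $\widehat\Sigma_j-\Sigma_j\lesssim n^{-1/4}$, we have $\widehat\sigma_n^2-\sigma_n^2\to0$ almost surely.

Multiply (P.9) by $\sqrt{nh^{2\nu+1}}$. The remainder becomes $\widetilde O(\sqrt h)$, which tends to zero since $h=O(n^{-1/(2\mu+1)})$. By **N.1** and Taylor's formula,

$$
\sqrt{nh^{2\nu+1}}\Big(\int K_{t,h}\,\varphi-\varphi^{(\nu)}(t)\Big)\longrightarrow\frac{\tau\,\varphi^{(\mu)}(t)}{\mu!}\int u^\mu K(u)\,du .
$$

The random sum has variance $\sigma_n^2$, and its independent centred terms are bounded by $J^C/\sqrt{nh}\to0$. Along any subsequence on which $\sigma_n^2\to\sigma^2$, it converges in law to $N(0,\sigma^2)$. This follows from Lindeberg's theorem if $\sigma>0$, and from Chebyshev's inequality if $\sigma=0$.

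This proves the normal approximation. Part (a) follows because $\sigma_n^2$ stays away from zero when $\mathcal I(F)<\infty$. □
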